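# The exact exponential cost of imitating a chaotic deep network with a shallow one

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a network with one hidden layer must be to approximate a typical deep tanh network in the chaotic phase. The deep network has Gaussian weights and biases, $d$ inputs, a fixed width that is at least a constant multiple of $d$, and depth $D\to\infty$. Let $\lambda$ be its Lyapunov exponent. We prove that the shallow width required is $e^{(d-1)\lambda D+o(D)}$ if the nonlinearities are arbitrary, and $e^{d\lambda D+o(D)}$ for ReLU units, in both cases with no restriction on the shallow weights. For monotone bounded units at unlimited width, the required readout norm is $e^{(d+1)\lambda D/2+o(D)}$. Each threshold is sharp: below it no shallow network asymptotically improves on a constant, and above it the error vanishes. These results replace the curve length bound of Poole et al. by matching upper and lower bounds on the approximation of the function itself.

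## 1 Introduction

Depth is believed to make neural networks expressive, and not only at specially chosen weights. An influential argument for this belief is due to Poole et al. [1]. Their mean field theory predicts that a random sigmoidal network has a chaotic phase, in which each layer stretches curves by a factor $\sqrt{\chi_1}>1$. Their Theorem 1 shows that one hidden layer of monotone bounded units can only produce curves of length proportional to its width. Together, these statements suggest that generic deep functions are out of reach of shallow networks.

That comparison leaves two gaps. First, it concerns hidden representations, and a linear readout can magnify a short curve at will. Indeed, any smooth function on an interval is the difference of two monotone bounded units. Second, a curve probes only one input direction. This raises two questions. Is the *function* computed by a typical deep network hard to approximate when the shallow weights are unrestricted? If so, what is the true exponential rate?

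Later work on random networks has studied trajectory length [2–4], the power spectrum at infinite width [5], the finite width edge of chaos [6], and learnability [7, 8]. Lower bounds for shallow approximation have mainly concerned constructed or structured targets, such as sawtooth functions [9], radial and inner product functions [10–12], and hierarchical models [13, 14]. Some allow unrestricted weights, notably the bound of Eldan and Shamir [10] and the recent bound of Zhu and Ren on a uniform cube [15]. The exponent $d-1$, and its analogue $d-k$ for units with $k$ input directions, are known for the worst function in a Sobolev ball [16, 17]. None of these results applies to a typical chaotic network. To our knowledge, neither the exact rate nor an exponential lower bound against unrestricted shallow networks was known for that ensemble.

Here we answer both questions, at finite width and without a mean field assumption. We show that the power of a chaotic network is spread evenly over an exponentially large region of frequency space. We then show that a shallow network solves a linear differential equation of low order, which confines its correlations to a small part of that region. Comparing spectral supports goes back to [10], and annihilating ridge functions by differential operators is classical [18]. Our main additions are a fourth moment bound for the deep network and a quantitative way to use the annihilating operator on a bounded domain. All proofs are in the Supplementary Material (SM).

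## 2 Signal propagation at finite width and large depth

Let the input $x^0=x$ lie in $\Omega=(-1,1)^d$, with uniform probability measure $\mu$. The network has $D$ layers of $N$ neurons and a fixed readout vector $\beta\ne0$:
$$h^l=W^lx^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad f(x)=\beta\cdot x^D,\qquad \phi=\tanh .$$
All weights and biases are independent centered Gaussians. The weights have variance $\sigma_w^2$ divided by the fan-in, and the biases have variance $\sigma_b^2$. We write $\bar f=\int f\,d\mu$ and $\operatorname{Var}f=\int(f-\bar f)^2d\mu$. The symbol $\mathbb E$ averages over the network.

For $h\sim\mathcal N(0,q)$, put
$$\mathcal V(q)=\sigma_w^2\,\mathbb E\,\phi(h)^2+\sigma_b^2,\qquad \chi(q)=\sigma_w^2\,\mathbb E\,\phi'(h)^2 .$$
As in [1], $q^*$ is the fixed point of $\mathcal V$ and $\chi_1=\chi(q^*)$. Put $\gamma=\frac12\log\chi_1$. **Throughout, we assume**
$$\sigma_b>0,\qquad \chi_1>1,\qquad N\ge C_0d,\tag{1}$$
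where $C_0$ depends only on $\sigma_w,\sigma_b$ and is fixed in SM B. Limits are taken as $D\to\infty$ with everything else fixed.

Nearby inputs separate exponentially, so the output has an exponentially short correlation length.

**Proposition 1.** *There is a number $\lambda=\lambda(N,\sigma_w,\sigma_b)$ with the following properties, for every $0<\eta<\lambda$.*

1. *For each input and each unit vector $e$, $D^{-1}\log|\partial_ex^D|\to\lambda$ almost surely. Moreover $|\lambda-\gamma|\le\gamma/50$, and $\lambda\to\gamma$ as $N\to\infty$.*
2. *$\mathbb E(f(x)-f(y))^2\to0$ uniformly over $|x-y|\le e^{-(\lambda+\eta)D}$.*
3. *$\mathbb E(f(x)-\bar f)(f(y)-\bar f)\to0$ uniformly over $|x-y|\ge e^{-(\lambda-\eta)D}$.*
4. *$\lim_{t\downarrow0}\limsup_D\mathbb P(\operatorname{Var}f\le t)=0$.*

## 3 Transient chaos spreads power over all available frequencies

Proposition 1 places the power of $f$ at frequencies near $e^{\lambda D}$. High frequency alone does not make a function hard, since a plane wave is a single ridge function. We need to know that an individual network favors no small set of directions and offsets.

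Homogeneous coordinates turn a direction and an offset into one direction in dimension $n=d+1$. Let
$$U=\{(sx,s):x\in\Omega,\ \tfrac12<s<3\}\subset\mathbb R^n .$$
Fix a smooth window $\omega:\Omega\to[0,1]$ with compact support, and a nonzero smooth $\omega_0\ge0$ with compact support in $(1,2)$. Define
$$\varphi=\omega\,(f-\bar f),\qquad u(sx,s)=\omega_0(s)\varphi(x),$$
both extended by zero. The Fourier transform of $u$ is
$$\hat u(\xi,\tau)=\int\varphi(x)\,\kappa(\xi\cdot x+\tau)\,dx,\qquad \kappa(t)=\int\omega_0(s)s^de^{-ist}ds.\tag{2}$$
It measures oscillation across a thin slab. For $0<\eta\le\gamma/25$, set
$$R_\pm=e^{(\lambda\pm\eta)D},\qquad R=2\sqrt d\,R_+,\qquad \mathcal A=\{(\xi,\tau):R_-\le|\xi|\le R_+,\ |\tau|\le R\}.$$

**Proposition 2.** *We have $\mathbb E\int_{\mathcal A^c}|\hat u|^2\to0$. On $\mathcal A$, with $C$ independent of $D$,*
$$\mathbb E|\hat u(\xi,\tau)|^4\le C|\xi|^{-2n}.\tag{3}$$

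The right side of (3) is what one would obtain by dividing unit power equally among the $|\xi|^n$ available frequencies.

## 4 Shallow networks solve differential equations of low order

A ridge function is constant along many directions. It is therefore annihilated by $P(\partial)$ whenever the homogeneous polynomial $P$ vanishes on its weight vector. Counting coefficients produces one polynomial of low degree that does this for all the units of a network at once. The sizes of the weights play no role.

The deep network is nearly orthogonal to every solution of such an equation.

**Proposition 3.** *Fix $0<\epsilon<\lambda$. There are random variables $\delta_D\to0$ in probability such that*
$$\Big|\int uv\Big|\le\delta_D\|v\|_{L^2(U)}$$
*simultaneously for all $v\in L^2(U)$ that satisfy $P(\partial)v=0$ in distributions, for some nonzero real homogeneous polynomial $P$ of degree at most $e^{(\lambda-\epsilon)D}$.*

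The polynomial may depend on the deep network and on $v$.

## 5 The exact exponential cost of a shallow network

For a class $\mathcal G$ of functions containing the constants, the unexplained fraction of variance is
$$\mathcal E(\mathcal G)=\inf_{g\in\mathcal G}\frac{\|f-g\|^2_{L^2(\mu)}}{\operatorname{Var}f}\in[0,1].$$
The infimum is taken after the deep network is drawn. We say that classes $\mathcal G(M)$, indexed by a budget $M$, have *threshold exponent* $\Lambda$ if for every $\epsilon>0$
$$\mathcal E\big(\mathcal G(e^{(\Lambda-\epsilon)D})\big)\to1\quad\text{and}\quad\mathcal E\big(\mathcal G(e^{(\Lambda+\epsilon)D})\big)\to0\quad\text{in probability.}$$

**Theorem 1.** *Assume (1). Consider shallow networks*
$$g(x)=a_0+\sum_ia_i\,\psi_i(\mathbf w_i\cdot x+b_i),$$
*whose real parameters are unrestricted except as stated.*

**(a)** *For $d\ge2$, networks of width at most $M$ with arbitrary locally bounded Borel nonlinearities $\psi_i$ have threshold exponent $(d-1)\lambda$. The exponent is unchanged if the $\psi_i$ must be monotone and bounded. More generally, for $1\le k<d$, sums of a constant and at most $M$ locally bounded Borel functions, each of $k$ linear forms, have threshold exponent $(d-k)\lambda$.*

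**(b)** *ReLU networks of width at most $M$ have threshold exponent $d\lambda$.*

**(c)** *For any fixed $A>(d+1)\lambda/2$, tanh networks of width at most $M$ with $\sum_{i\ge1}|a_i|\le e^{AD}$ have threshold exponent $d\lambda$.*

**(d)** *Networks of any finite width, with monotone $\psi_i:\mathbb R\to[0,1]$ and $\sum_{i\ge1}|a_i|\le M$, have threshold exponent $(d+1)\lambda/2$.*

Part (a) covers every shallow network in Theorem 1 of [1], followed by any readout. Part (d) identifies the resource that a length bound controls, namely the readout norm, and gives its exact growth rate. Parts (b)–(d) with $d=1$ show that the cost along a line has exponent $\lambda$. The larger exponents in higher dimensions cannot be detected on a line.

At large width the three rates per layer approach $\chi_1^{(d-1)/2}$, $\chi_1^{d/2}$ and $\chi_1^{(d+1)/4}$. Taking $d=\lfloor N/C_0\rfloor\ge2$, a typical network with $ND$ neurons requires $e^{\Theta(ND)}$ shallow neurons once $D$ is large.

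## 6 Discussion

The stretch factor of a chaotic network determines how costly its function is for a shallow network. Only the top Lyapunov exponent appears, multiplied by a dimension. The reason is that each ridge unit has one direction over the whole input space, while the direction of fastest variation of the deep function changes from point to point.

Several questions remain open. We have not quantified how large $D$ must be in terms of $N$, or treated $\sigma_b=0$ or $N<C_0d$. Lemma 2 uses the algebraic form of tanh, so other deep nonlinearities need a further argument. For shallow tanh networks with entirely unrestricted readouts, Theorem 1 places the exponent between $(d-1)\lambda$ and $d\lambda$ without determining it.

---

# Supplementary Material

Constants $C$ may depend on all fixed parameters, including $N$ and the windows. They never depend on the depth, the layer, or the points considered. We say explicitly when a constant is independent of $N$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm over the network. Note that $|f|\le\|\beta\|_1$.

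## A Derivation of the two point theory

### A.1 A Markov chain for distances

Put $z^l=(\sigma_wx^l/\sqrt{N_l},\ \sigma_b)$, where $N_0=d$ and $N_l=N$ otherwise. Then $h^l=G^lz^{l-1}$ with independent standard Gaussian matrices $G^l$.

Write two points of a layer as $z$ and $z+re$, where $e$ is a unit vector with last coordinate zero. We let $r=0$ represent a tangent vector $e$ at $z$. With $q=|z|^2$ and $c=z\cdot e$, the state $(q,c,r)$ lies in the compact set
$$\mathcal S=\{\sigma_b^2+c^2\le q\le\sigma_b^2+\sigma_w^2,\quad 0\le r\le2\sigma_w\}.$$
The pairs $(h_i,\dot h_i)=((Gz)_i,(Ge)_i)$ are i.i.d. Gaussian with variances $q,1$ and covariance $c$. Their covariance matrix has determinant at least $\sigma_b^2$. Put $\dot x_i=\dot h_i\int_0^1\phi'(h_i+tr\dot h_i)\,dt$. The stretch factor $Y>0$ and the next state are given by
$$Y^2=\frac{\sigma_w^2}N\sum_i\dot x_i^2,\qquad q'=\sigma_b^2+\frac{\sigma_w^2}N\sum_i\phi(h_i)^2,\qquad c'=\frac{\sigma_w^2}{NY}\sum_i\phi(h_i)\dot x_i,\qquad r'=Yr.\tag{4}$$
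These formulas define a Markov chain on $\mathcal S$.

There is a constant $K$, independent of $N$ and of the state, with
$$\|Y^{\pm1}\|_{N/2}\le K.\tag{5}$$
For the positive power, use $Y\le\sigma_w|\dot h|/\sqrt N$ and $\mathbb E|\dot h|^{2N}\le(3N)^N$. For the negative power, $\phi'(t)\ge e^{-2|t|}$ gives $|\dot x_i|^{-1/2}\le|\dot h_i|^{-1/2}e^{|h_i|+r|\dot h_i|}$, which has uniformly bounded mean. The arithmetic–geometric mean inequality gives $Y^{-N/2}\le\sigma_w^{-N/2}\prod_i|\dot x_i|^{-1/2}$, and the factors are independent.

### A.2 Moments of the stretch

**Lemma 1.** *Let $0<\epsilon<\gamma$. There is $c_0=c_0(\epsilon,\sigma_w,\sigma_b)>0$ such that the following hold for $1\le p\le c_0N$, uniformly in the initial state.*

1. *If $r^0=0$, then $\|(Y_1\cdots Y_l)^{\pm1}\|_p\le Ce^{(\pm\gamma+\epsilon)l}$.*
2. *If $r^0>0$, then $\|1/r^l\|_p\le C(1+e^{-(\gamma-\epsilon)l}/r^0)$.*
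3. *For a unit directional derivative $\partial$ in the input and $1\le j\le p$, $\|\partial^jz^l\|_{p/j}\le Ce^{j(\gamma+\epsilon)l}$.*

*Proof.* Replace the three empirical averages in (4) by their expectations. This gives a continuous mean field map on $\mathcal S$, with a continuous positive stretch $\bar Y$.

Since $0\le t\phi'(t)\le\phi(t)$ for $t\ge0$,
$$0<\mathcal V'(q)=\sigma_w^2\,\mathbb E[h\phi(h)\phi'(h)]/q<\mathcal V(q)/q.$$
So $\mathcal V$ is increasing and $\mathcal V(q)/q$ is strictly decreasing. Hence the fixed point $q^*$ is unique, $\mathcal V'(q^*)<1$, and the iterates of $\mathcal V$ converge to $q^*$ uniformly on $\mathcal S$.

At $r=0$, regressing $\dot h$ on $h$ gives
$$\bar Y^2=(1-c^2/q)\chi(q)+(c/q)^2\sigma_w^2\,\mathbb E[h^2\phi'(h)^2],\qquad \bar Yc'=\mathcal V'(q)\,c .$$
By Cauchy–Schwarz, $(\bar Yc')^2/q'$ is at most the second term of $\bar Y^2$. Thus $\bar Y^2(1-c'^2/q')\ge(1-c^2/q)\chi(q)$. The bounded quantity $c^2/(1-c^2/q)$ is therefore multiplied by at most $\mathcal V'(q)^2/\chi(q)$ at each step. This factor tends to $\mathcal V'(q^*)^2/\chi_1<1$. Consequently $c\to0$ and $\bar Y\to e^\gamma$, uniformly in the initial state.

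We can therefore choose $L$, and then $r_0>0$, so that the logarithm of the $L$-step mean field stretch is within $\epsilon L/4$ of $\gamma L$ whenever $r\le r_0$. Each summand in (4) is bounded in absolute value by $1+\dot h_i^2$. Bernstein's inequality and uniform continuity show that the true $L$-step stretch $Y_*$ satisfies
$$\mathbb P(|\log Y_*-\gamma L|>\epsilon L/2)\le6Le^{-c_1N}\qquad(r\le r_0).$$
Here $L,r_0,c_1$ are independent of $N$. By (5) and Cauchy–Schwarz, for $1\le p\le N/4$,
$$\|Y_*^{\pm1}\|_p\le e^{(\pm\gamma+\epsilon/2)L}+K^L(6Le^{-c_1N})^{1/(2p)}.$$
This is at most $e^{(\pm\gamma+\epsilon)L}$ if $p\le c_0N$ with $c_0$ small enough. Iterating, and using (5) for an incomplete block, proves part 1. Splitting according to whether $r^l\le r_0$ gives
$$\|1/r^{l+L}\|_p\le e^{-(\gamma-\epsilon)L}\|1/r^l\|_p+K^L/r_0,$$
which proves part 2.

The case $j=1$ of part 3 follows from part 1. For $j\ge2$, the chain rule gives $\partial^jz^l=J^l\partial^jz^{l-1}+E^l$, where $J^l$ is the Jacobian of layer $l$ and
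$$|E^l|\le C(1+\|G^l\|)^j\sum_{k\ge2}\ \sum_{j_1+\dots+j_k=j}\ \prod_i|\partial^{j_i}z^{l-1}|\qquad(j_i\ge1).$$
Induction on $j$, Hölder's inequality and the independence of $G^l$ give $\|E^l\|_{p/j}\le Ce^{j(\gamma+\epsilon)l}$. Now $\partial^jz^l=\sum_{t\le l}J^l\cdots J^{t+1}E^t$. The vector $E^t$ has last coordinate zero and depends only on the first $t$ layers. Applying part 1 conditionally on those layers gives
$$\|\partial^jz^l\|_{p/j}\le C\sum_{t\le l}e^{(\gamma+\epsilon)(l-t)}e^{j(\gamma+\epsilon)t}\le Ce^{j(\gamma+\epsilon)l}.\qquad\square$$

### A.3 Proof of Proposition 1

The use of a corrected logarithmic distance near the diagonal is familiar from stochastic flows [19].

**The exponent.** At $r=0$, the new pair $(q',c')$ is a fixed function of $(h,\dot h)$. The Gaussian laws of $(h,\dot h)$ have a common minorant and vary continuously in total variation. By Doeblin's theorem, the chain $(q,c)$ converges geometrically and uniformly to a unique invariant law. Let $\lambda$ be the stationary mean of $\log Y$. The series
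$$B(q,c)=\sum_{l\ge1}(\mathbb E_{q,c,0}\log Y_l-\lambda)$$
converges uniformly to a continuous function. The drift
$$\mathbb E_{q,c,r}[\log Y+B(q',c')-B(q,c)]\tag{6}$$
equals $\lambda$ at $r=0$. It is continuous on $\mathcal S$, since $\log Y$ is bounded in $L^2$ by (5).

The increments in (6), minus their conditional means, sum to a martingale $\mathcal M_l$ with bounded conditional variances. The martingale strong law gives the almost sure limit in part 1. At $r=0$ we also have $\mathbb E\log(Y_1\cdots Y_l)=\lambda l+O(1)$. Jensen's inequality and Lemma 1 then give $|\lambda-\gamma|\le\epsilon$ whenever $c_0(\epsilon)N\ge1$. With the choice of $C_0$ in SM B, this proves part 1.

**Escape from the diagonal.** Choose $0<r_\dagger<\sigma_w$ so that (6) is within $\eta/2$ of $\lambda$ for $r<r_\dagger$. Let $T$ be the first layer with $r^l\ge r_\dagger$. By Doob's inequality, $\max_{l\le D}|\mathcal M_l|\le D^{2/3}$ with probability $1-O(D^{-1/3})$, uniformly in the initial state. On this event,
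$$|\log(r^l/r^0)-\lambda l|\le\eta l/2+D^{2/3}+C\qquad(l\le\min(T,D)).$$
We have $r^0=\sigma_w|x-y|/\sqrt d$. If $|x-y|\le e^{-(\lambda+\eta)D}$, it follows that $T>D$ and $r^D\to0$, which proves part 2. If $|x-y|\ge e^{-(\lambda-\eta)D}$, it follows that $T\le(1-\eta')D$ for some fixed $\eta'>0$.

**Mixing away from the diagonal.** For $r>0$, the next state is a fixed function of $(h,h+r\dot h)$, which has a positive Gaussian density. All transition laws are therefore equivalent, so the chain on $\{r>0\}$ is irreducible and aperiodic. On the compact set $\mathcal K=\{r\ge r_\dagger\}$, these laws have a common minorant and are continuous in total variation.

The function $C-\log r-B(q,c)$ is nonnegative for large $C$. It has drift at most $-\lambda/2$ off $\mathcal K$, and it is bounded with bounded drift on $\mathcal K$. By Foster's criterion and the aperiodic ergodic theorem [20, Theorems 11.3.4 and 13.3.3], these conditions imply convergence in total variation, from every state, to a unique invariant probability law. The distance to that law is continuous in the starting state and nonincreasing in time. Dini's theorem makes the convergence uniform on $\mathcal K$.

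Apply the strong Markov property at $T$. The law of $(h^D(x),h^D(y))$ converges in total variation to one absolutely continuous law $\Pi$, uniformly over $|x-y|\ge e^{-(\lambda-\eta)D}$. Hence $\mathbb Ef(x)f(y)$ converges uniformly to a constant on these pairs. The excluded neighborhoods have vanishing volume, so $\mathbb Ef(x)\bar f$ and $\mathbb E\bar f^2$ converge to the same constant, uniformly in $x$. This proves part 3.

Finally, for independent inputs $X,X'\sim\mu$, Markov's inequality gives
$$\mathbb P(\operatorname{Var}f\le t)\le2\,\mathbb P(|f(X)-f(X')|^2\le4t).$$
The right side converges to $2\Pi(|\beta\cdot(\phi(h)-\phi(h'))|^2\le4t)$. This tends to zero with $t$, because $\Pi$ has a density. $\square$

## B Derivation of the fourth moment bound

Put $m=2d+1$ and $\epsilon_0=\gamma/50$. Choose $C_0$ so that $N\ge C_0d$ implies
$$6m\le c_0(\epsilon_0,\sigma_w,\sigma_b)N,\qquad 2m<N/30-8 .$$

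### B.1 One layer makes distinct points linearly independent

We use the Turán–Nazarov inequality [21]. If $\Theta(t)=\sum_{j=1}^Jc_je^{\mu_jt}$ with real $\mu_j$, $I$ is an interval, and $E\subset I$ has positive measure, then
$$\sup_I|\Theta|\le e^{|I|\max|\mu_j|}\,(C|I|/|E|)^{J-1}\sup_E|\Theta|,\tag{7}$$
where $C$ is an absolute constant.

**Lemma 2.** *Let $z,z_1,z_2,z_3$ be points of one layer, with $r_j=|z-z_j|>0$. Let $S$ be the distance from the image of $z$ in the next layer to the span of the other three images. Then $\|1/S\|_{2m}\le C/(r_1r_2r_3)$.*

*Proof.* Let $\mathcal F$ be the span of the four functions $\mathbf g\mapsto\phi(\mathbf g\cdot z)$ and $\mathbf g\mapsto\phi(\mathbf g\cdot z_j)$. By analyticity, $\|\Phi\|_*=\sup_{|\mathbf g|\le1}|\Phi(\mathbf g)|$ is a norm on $\mathcal F$. Put $\Phi_a=\phi(\mathbf g\cdot z)-\sum_ja_j\phi(\mathbf g\cdot z_j)$. If $\mathbf g_1,\dots,\mathbf g_N$ are the rows of the next matrix, then
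$$S\ge\frac{\sigma_w}{\sqrt N}\,S_0\inf_a\|\Phi_a\|_*,\qquad S_0=\min_{\|\Phi\|_*=1}\max_i|\Phi(\mathbf g_i)|.$$

*The deterministic factor.* Choose $\mathbf g'$ of length $1/2$, with last coordinate zero, such that $|\mathbf g'\cdot(z-z_j)|\ge r_j/C$ for all three $j$. A random direction has this property with positive probability. Give $\mathbf g'$ the last coordinate $b/\sigma_b$, where $|b|\le\sigma_b/2$, and call the result $\mathbf g$. With $X=e^{2b}$ and $t=e^{-2\mathbf g'\cdot z}$, we have $\phi(\mathbf g\cdot z)=(X-t)/(X+t)$. Define $t_j$ in the same way from $z_j$. Then
$$\Phi_a(\mathbf g)\,(X+t)\prod_j(X+t_j)$$
is a polynomial in $X$ of degree at most four. Its value at $X=-t$ is $-2t\prod_j(t_j-t)$, whatever $a$ is. The numbers $t,t_j$ lie in a fixed compact subset of $(0,\infty)$. Equivalence of norms on quartic polynomials gives $\|\Phi_a\|_*\ge r_1r_2r_3/C$.

*The random factor.* Let $\|\Phi\|_*=1$. Multiply $\Phi$ by $\cosh(\mathbf g\cdot z)\prod_j\cosh(\mathbf g\cdot z_j)$, a factor between $1$ and $e^{C|\mathbf g|}$. Along any line, the product is a sum of at most 16 exponentials with bounded real exponents.

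Apply (7) first on lines through the origin. Then, following the ray argument of [22], apply it on rays from a point of the unit ball where $|\Phi|=1$, and integrate in polar coordinates. For $T\ge1$ and $0<t<1$, we obtain
$$\sup_{|\mathbf g|\le T}|\Phi|\le e^{C_1T},\qquad \mathbb P(|\mathbf g_i|\le T,\ |\Phi(\mathbf g_i)|\le2t)\le e^{C_1T}t^{1/15}.$$
For small $t$, choose $T$ with $e^{C_1T}=t^{-1/30}$. The unit sphere of $\mathcal F$ has a $t^2$-net of size at most $(3/t^2)^4$. If $S_0\le t$ and all rows have length at most $T$, some member of the net is at most $2t$ in absolute value on every row. Hence
$$\mathbb P(S_0\le t)\le Ct^{N/30-8}+N\,\mathbb P(|\mathbf g_1|>T).$$
The last term is smaller than every power of $t$. Thus $\|1/S_0\|_{2m}\le C$. $\square$

### B.2 The next layer smooths the four point function

Let $H$ be measurable with $|H|\le C$. Put $\Psi(z)=\mathbb E\,H(Gz,Gz_1,Gz_2,Gz_3)$ and $V=\operatorname{span}(z_1,z_2,z_3)$. Then $\Psi$ is smooth off $V$, and
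$$|\nabla^j\Psi(z)|\le C\operatorname{dist}(z,V)^{-j}\qquad(j\le m).\tag{8}$$

To prove this, fix $z_*$ at distance $S>0$ from $V$, and write $z=z_*+Sy$ with $|y|\le1/2$. Let $\pi$ be the orthogonal projection onto $V$. Condition on $G\pi$, which determines all the $Gz_j$. The vector $(Gz-G\pi z_*)/S$ is then Gaussian, with mean $G\pi y$ and covariance $|e+(I-\pi)y|^2I$ for a fixed unit vector $e$. The $j$th derivatives of its density in $y$ have $L^1$ norm at most $C(1+\|G\pi\|)^j$. Averaging over $G\pi$ proves (8).

### B.3 Finite differences correlate only in pairs

Write $\nabla_\alpha F(x)=F(x+\alpha)-F(x)$. For four points, let $\rho$ be their diameter. Let $\Delta$ be the minimum, over the three ways of pairing them, of the larger distance within a pair.

**Lemma 3.** *Let $F=\nabla_\alpha^m(\omega f)$, where $|\alpha|$ is sufficiently small and $|\alpha|\ge e^{-(\gamma+3\epsilon_0)D}$. Then*
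$$\Big|\mathbb E\prod_{i=1}^4F(x_i)\Big|\le C\min\Big\{1,\Big(\frac{|\alpha|}{\Delta\rho^{1/5}}\Big)^m\Big\}.$$

*Proof.* For small $\alpha$, we may assume that each segment $x_i+[0,m]\alpha$ lies in $\Omega$, since otherwise $F(x_i)=0$. In particular $\rho\le2\sqrt d$. We may also assume $\Delta\ge16m|\alpha|$, since $F$ is bounded.

One of the points is at distance at least $\Delta/2$ from all the others, and at least $\rho/8$ from two of them. If $\rho\ge4\Delta$, take an endpoint of the longer pair in an optimal pairing. If $\rho<4\Delta$, take any point with no neighbor closer than $\Delta/2$. Such a point exists: otherwise the graph of these close neighbors contains a perfect matching or a spanning star, and either gives a pairing that contradicts the definition of $\Delta$.

Call this point $x$, and expand the finite differences at the other three. It suffices to bound
$$\mathbb E[F(x)f(y_1)f(y_2)f(y_3)],\tag{9}$$
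where the points $x_t=x+t\alpha$, $0\le t\le m$, satisfy $|x_t-y_1|\ge\Delta/16$ and $|x_t-y_2|,|x_t-y_3|\ge\rho/16$.

We use a layer at which the configuration has nearly reached unit size:
$$l=\max\Big(0,\Big\lfloor\frac{\log(1/\rho)}{\gamma+3\epsilon_0}\Big\rfloor-2\Big).$$
Then $l+2\le D$, and $\rho$ is comparable to $e^{-(\gamma+3\epsilon_0)l}$. For $r_j=|z^l(x_t)-z^l(y_j)|$, Lemma 1 gives
$$\|1/r_1\|_{6m}\le Ce^{-(\gamma-\epsilon_0)l}/\Delta,\qquad \|1/r_2\|_{6m},\ \|1/r_3\|_{6m}\le Ce^{4\epsilon_0l}.$$
Let $S_t$ be the distance from $z^{l+1}(x_t)$ to the span of the $z^{l+1}(y_j)$. Lemma 2, applied conditionally, and Hölder's inequality give
$$\|1/S_t\|_{2m}\le Ce^{(-\gamma+9\epsilon_0)l}/\Delta.\tag{10}$$
The function $t\mapsto S_t$ is Lipschitz, and $\int_0^mS_t^{-1}dt$ is almost surely finite. So almost surely it has no zero.

Condition on the first $l+1$ layers. The conditional mean of $f(x_t)\prod_jf(y_j)$ is $\Psi(z^{l+1}(x_t))$, with $\Psi$ as in B.2. The absolute value of (9) is therefore at most
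$$\int_0^m\mathbb E\big|\partial_t^m[\omega(x_t)\Psi(z^{l+1}(x_t))]\big|\,dt.$$
Use the chain rule, (8), and the bound $S_t\le C$. Each resulting term is at most $C|\alpha|^mS_t^{-m}\prod_i|\partial^{j_i}z^{l+1}(x_t)|$, with $\sum j_i\le m$. By Lemma 1 and Hölder's inequality, the product has $L^2$ norm at most $Ce^{m(\gamma+\epsilon_0)l}$. Together with (10), this bounds (9) by $C(|\alpha|e^{10\epsilon_0l}/\Delta)^m$. Finally, $e^{10\epsilon_0l}\le C\rho^{-1/5}$. $\square$

### B.4 Proof of Proposition 2

**Location of the power.** The bounded function $\Gamma(y)=\mathbb E\int\varphi(x)\varphi(x+y)dx$ satisfies
$$(2\pi)^{-d}\,\mathbb E\int|\hat\varphi(\xi)|^2e^{-|\xi|^2/(2L^2)}d\xi=\int\Gamma(y/L)\,\mathcal Dy,$$
where $\mathcal Dy$ is standard Gaussian measure on $\mathbb R^d$. Apply Proposition 1 with $\eta/2$. For $L=R_-$ the right side tends to zero. For $L=R_+$ it equals $\Gamma(0)-o(1)$. Hence
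$$\mathbb E\int_{|\xi|\le2R_-\text{ or }|\xi|\ge R_+}|\hat\varphi|^2\to0.\tag{11}$$
Plancherel's theorem in $\tau$ gives
$$\int|\hat u(\xi,\tau)|^2d\tau=2\pi\int_1^2\omega_0(s)^2s^{2d}|\hat\varphi(s\xi)|^2ds.$$
So the frequencies with $|\xi|\notin[R_-,R_+]$ contribute $o(1)$ to the expected power of $u$. If $|\xi|\le R_+$ and $|\tau|>R$, then $|\xi\cdot x+\tau|\ge|\tau|/2$ on $\Omega$. Since $\kappa$ is a Schwartz function, these frequencies also contribute $o(1)$.

**The fourth moment.** For $d=1$, (2) gives $|\hat u|\le C/|\xi|$, which implies (3). Let $d\ge2$, and put $\alpha=\xi/|\xi|^2$. Lemma 3 applies for large $D$, because $\lambda+\eta\le\gamma+3\epsilon_0$.

The function $e^{is}-1$ has no zero on $[1,2]$. Hence
$$\kappa_0(t)=\int\omega_0(s)s^d(e^{is}-1)^{-m}e^{-ist}ds$$
is a Schwartz function, and
$$\hat u(\xi,\tau)=\int\nabla_\alpha^m\varphi(x)\,\kappa_0(\xi\cdot x+\tau)dx=\int F(x)\,\kappa_0(\xi\cdot x+\tau)dx+O(|\xi|^{-m}).$$
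The error term comes from $\bar f\,\nabla_\alpha^m\omega$, and its bound is deterministic.

Expand the fourth moment of the last integral. At the cost of a factor three, assume $\Delta=\max(|x_1-x_2|,|x_3-x_4|)$. Apply Lemma 3, use $\rho\ge|x_1-x_3|$, and bound $\kappa_0$ by a constant at $x_2$ and $x_4$. Since $m>2d$, integration over $x_2,x_4$ leaves at most
$$C|\xi|^{-2d}\iint_{\Omega^2}\frac{|\kappa_0(\xi\cdot x_1+\tau)|\,|\kappa_0(\xi\cdot x_3+\tau)|}{|x_1-x_3|^{2d/5}}\,dx_1dx_3 .$$
Bound $|x_1-x_3|$ below by the length of its projection onto $\xi^\perp$. The transverse integral converges, because $2d/5<d-1$. Each of the two integrals along $\xi$ contributes $C/|\xi|$. The total is $C|\xi|^{-2d-2}$, which is (3). $\square$

For later use, put $Z=\int_{\mathcal A}|\hat u|^4$. By (3),
$$\mathbb EZ\le CR^nR_-^{-2n}\le Ce^{-n(\lambda-3\eta)D}.\tag{12}$$

## C Lower bounds on the complexity of shallow networks

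### C.1 Approximate division by a polynomial

**Lemma 4.** *Fix $0<\theta<1$ and a compact set $K\subset U$. Let $P$ be a nonzero real homogeneous polynomial of degree $J\ge1$, let $0<\delta\le1/2$, and let $\mathcal Q=[-R,R]^n$. There is a set $\mathcal B\subset\mathcal Q$ with $|\mathcal B|\le CJR^{n-\theta}/\delta$ such that*
$$\Big|\int uv\Big|\le C\|v\|_{L^2(U)}\Big(\|\hat u\|_{L^2(\mathcal B\cup\mathcal Q^c)}+\delta^{1/2}\|u\|_{L^2}\Big)$$
*for all $u\in L^2$ supported in $K$ and all $v\in L^2(U)$ with $P(\partial)v=0$. The constant depends only on $\theta,K,U$.*

*Proof.* Let $\nu$ be the probability measure on $\mathbb R$ with density proportional to $e^{-|y|^\theta}$. For a nonzero univariate polynomial $Q$ with at most $2J$ complex roots $t_i$, put $\Sigma(t)=\theta^{-1}\sum_i|t-t_i|^{-\theta}$. Since $\log(1+a)\le a^\theta/\theta$ for $a\ge0$,
$$\Big|\frac{Q(t+y)}{Q(t)}-1\Big|\le\prod_i\Big(1+\frac{|y|}{|t-t_i|}\Big)-1\le e^{\Sigma(t)|y|^\theta}-1 .$$
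Also $\int_{-R}^R\Sigma\le CJR^{1-\theta}$. Outside a subset of $[-R,R]$ of measure $CJR^{1-\theta}/\delta$, we have $\Sigma\le\delta$. At such points, averaging $Q$ against $\nu$ changes it by a factor $1+O(\delta)$.

For a polynomial in $n$ variables, average in one coordinate at a time. Each step preserves the part of top degree, so the polynomial stays nonzero. Its restriction to almost every coordinate line is then nonzero as well. Apply the preceding estimate at each step, once starting from $P$ and once from $P^2$. Outside a set $\mathcal B$ of the stated measure, we obtain $P(\zeta)\ne0$ and
$$\int\Big(\frac{P(\zeta+y)}{P(\zeta)}-1\Big)^2d\nu^{\otimes n}(y)\le C\delta.\tag{13}$$
This also bounds $|P|$ away from zero on $\mathcal Q\setminus\mathcal B$, since $\int P(\zeta+y)^2d\nu^{\otimes n}(y)$ is positive and continuous in $\zeta$.

There is a cutoff $\omega_1\in C_c^\infty(U)$, equal to one on $K$, with $|\hat\omega_1(y)|\le C\prod_ie^{-|y_i|^\theta}$. Any Gevrey cutoff of order strictly between $1$ and $1/\theta$ has this decay [23, §§1.3–1.4]. Define
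$$\hat u_1=\hat u\,\mathbf 1_{\mathcal Q\setminus\mathcal B},\qquad \hat\psi=\hat u_1/P .$$
Then $\omega_1\psi\in C_c^\infty(U)$, so $\int v\,P(-i\partial)(\omega_1\psi)=0$. The Fourier transform of $P(-i\partial)(\omega_1\psi)-\omega_1u_1$ at $\zeta'$ is
$$(2\pi)^{-n}\int\hat\omega_1(\zeta'-\zeta)\Big(\frac{P(\zeta')}{P(\zeta)}-1\Big)\hat u_1(\zeta)\,d\zeta .$$
Apply Cauchy–Schwarz with weight $|\hat\omega_1(\zeta'-\zeta)|$, integrate in $\zeta'$, and use (13). The $L^2$ norm of this expression is at most $C\delta^{1/2}\|u\|_{L^2}$. Since $u-\omega_1u_1=\omega_1(u-u_1)$, the lemma follows. $\square$

### C.2 Proof of Proposition 3

The case of constant $P$ is trivial. Choose $\theta$ with $(1-\theta)\lambda\le\epsilon/2$, take $\delta=e^{-\epsilon D/4}$, and take $\eta<\epsilon/(16n)$. For every admissible $P$, Lemma 4 gives $|\mathcal B|\le CR^ne^{-\epsilon D/4}$. Hence
$$\int_{\mathcal B\cup\mathcal Q^c}|\hat u|^2\le\int_{\mathcal A^c}|\hat u|^2+\big(CR^ne^{-\epsilon D/4}Z\big)^{1/2}.$$
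The right side does not depend on $P$. It tends to zero in probability, by Proposition 2 and the bound $R^n\mathbb EZ\le Ce^{4n\eta D}$ from (12). Since $\|u\|_{L^2}\le C$, Lemma 4 completes the proof. $\square$

### C.3 Proof of the lower bounds in Theorem 1

It is enough to treat small $\epsilon$. In this subsection, $\|\cdot\|$ is the norm of $L^2(\mu)$.

**Reduction to correlations.** It suffices to show, for each window $\omega$, that
$$\Big|\int\varphi g\,d\mu\Big|\le\delta_D(1+\|g\|)\quad\text{for all $g$ in the class},\qquad \delta_D\to0\text{ in probability}.\tag{14}$$
Indeed, each class is closed under adding constants. With $\delta=\delta_D+C\|1-\omega\|$ and $y=\|g-\bar f\|$, (14) gives
$$\|f-g\|^2\ge\operatorname{Var}f-2\delta(1+y)+y^2\ge\operatorname{Var}f-2\delta-\delta^2 .$$
Here the constant multiplying $\|1-\omega\|$ is independent of $\omega$. Let $D\to\infty$, then let $\|1-\omega\|\to0$, and use Proposition 1(4).

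For a fixed integer $p\ge0$, lift $g$ to $v(sx,s)=s^pg(x)$. Then $\int uv$ is a fixed positive multiple of $\int\varphi g\,d\mu$, and $\|v\|_{L^2(U)}\le C\|g\|$.

**An annihilating polynomial.** Let $V_1,\dots,V_M\subset\mathbb R^n$ be subspaces of dimension at most $k+1$, where $0\le k<d$. Homogeneous polynomials of degree $J$ form a space of dimension $\binom{J+d}d$. Vanishing on one $V_i$ imposes at most $\binom{J+k}k$ linear conditions. The ratio of these two numbers exceeds $(J/d)^{d-k}$. So some nonzero homogeneous $P$ of degree
$$J=\lceil dM^{1/(d-k)}\rceil\tag{15}$$
vanishes on every $V_i$.

For each $i$, $P$ lies in the ideal generated by the linear forms that vanish on $V_i$. Therefore $P^{p+1}(\partial)$ is a sum of terms, each containing $p+1$ derivatives in directions orthogonal to $V_i$. It annihilates any product of a polynomial of degree at most $p$ with a locally integrable function that is constant in those directions.

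**Part (a).** Take $p=0$. A unit $\psi_i(A_ix)$, with $A_i$ a $k\times d$ matrix, lifts to $\psi_i(A_iy/s)$. This depends only on the $k+1$ linear forms $(A_iy,s)$. Thus $P(\partial)v=0$. For $M\le e^{((d-k)\lambda-\epsilon)D}$, the degree (15) is exponentially smaller than $e^{\lambda D}$. Proposition 3 gives (14).

**Part (b).** Consider more generally
$$g=Q_0(x)+\sum_{i\le M}Q_i(x)\mathbf 1\{\mathbf w_i\cdot x+b_i>0\},\qquad\deg Q_i\le p.\tag{16}$$
Its lift is a polynomial of degree at most $p$, plus a sum of such polynomials multiplied by $\mathbf 1\{\mathbf w_i\cdot y+b_is>0\}$. Take $V_i$ to be the span of $(\mathbf w_i,b_i)$, so that $k=0$. Then $P^{p+1}(\partial)v=0$. Proposition 3 gives (14) for $M\le e^{(d\lambda-\epsilon)D}$ and any fixed $p$. ReLU networks have the form (16) with $p=1$.

**Part (c).** Fix $p$ with $(A+1)/(p+1)<\epsilon/2$. Approximate tanh by constants outside an interval of length $O(D)$, and by Taylor polynomials of degree $p$ on a grid inside it. Uniform error $e^{-(A+1)D}$ is reached with $O(De^{(A+1)D/(p+1)})$ pieces. Every admissible tanh network of width at most $e^{(d\lambda-\epsilon)D}$ is therefore uniformly within $e^{-D}$ of a function (16) with at most $e^{(d\lambda-\epsilon/3)D}$ terms. So (14) follows from the previous case.

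**Part (d).** Take $p=0$, $M=e^{(n\lambda/2-\epsilon)D}$, and a smooth cutoff $\omega_1\in C_c^\infty(U)$ equal to one on the support of $u$. Let $\mathcal H$ be a half-space through the origin. Integrating by parts in coordinates $(\zeta_1,\zeta')$ normal and tangent to its boundary gives
$$|\widehat{\omega_1\mathbf 1_{\mathcal H}}(\zeta)|\le C(1+|\zeta_1|)^{-1}(1+|\zeta'|)^{-n}.$$
The integral of this bound over $\mathcal A$ is at most $C\log R$.

A monotone function with values in $[0,1]$ is the average of the indicators of its superlevel sets. So, almost everywhere on $U$, each lifted unit is an average of half-space indicators. The constant $1$ is also such an indicator on $U$. Since $|a_0|\le\|g\|+M$,
$$\int_{\mathcal A}|\widehat{\omega_1v}|\le C(M+\|g\|)\log R .$$
Put $t=e^{-(n\lambda-\epsilon)D/2}$, and split frequency space into $\mathcal A\cap\{|\hat u|\le t\}$ and its complement. Plancherel's theorem gives
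$$\Big|\int uv\Big|\le Ct(M+\|g\|)\log R+C\|g\|\Big(\int_{\mathcal A^c}|\hat u|^2+Z/t^2\Big)^{1/2}.$$
Both $tM\log R$ and $t\log R$ tend to zero. By (12), $\mathbb EZ/t^2\to0$ when $3n\eta<\epsilon$. This proves (14). $\square$

## D Matching upper bounds

Define $\varphi_*$ by $\hat\varphi_*=\hat\varphi\,\mathbf 1\{|\xi|\le R_+\}$. By (11),
$$\|f-\bar f-\varphi_*\|_{L^2(\mu)}\le C\|1-\omega\|_{L^2(\mu)}+o(1)\quad\text{in probability},$$
with $C$ independent of $\omega$. By Proposition 1(4), it suffices to approximate $\varphi_*$ with vanishing error within the stated budget, for each fixed window. We take $\eta$ sufficiently small in terms of $\epsilon$, and of $A$ in part (c).

### D.1 Arbitrary nonlinearities

In the Fourier integral for $\varphi_*$, replace $e^{i\xi\cdot x}$ by its Taylor polynomial of degree less than $J=\lceil3\sqrt dR_+\rceil$. On $\Omega$, the resulting polynomial differs from $\varphi_*$ by at most $CR_+^{d/2}(e/3)^J$, which tends to zero.

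Every polynomial of degree less than $J$ is a sum of $J^{d-k}$ polynomials in $k$ linear forms. To see this, write $x'=(x_{k+1},\dots,x_d)$ and use the forms
$$x_1,\ \dots,\ x_{k-1},\ x_k+a\cdot x',\qquad a\in\{0,\dots,J-1\}^{d-k}.$$
For $j<J$, interpolation in $a$ recovers every coefficient of $(x_k+a\cdot x')^j$ from its values on this grid. These coefficients are nonzero multiples of all the monomials of degree $j$ in $(x_k,x')$. Multiplying by monomials in $x_1,\dots,x_{k-1}$ proves the claim. Since $J^{d-k}\le e^{((d-k)\lambda+\epsilon/2)D}$ for large $D$, this gives the upper bound in (a).

For $k=1$, each univariate polynomial is a difference of two increasing functions on the relevant bounded interval. Extending these by constants gives monotone bounded nonlinearities, and only doubles the width.

### D.2 Fixed nonlinearities and readout norm

We combine the Radon representation of shallow networks, as in [24], with Makovoz's stratified sampling [25]. In polar coordinates,
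$$\varphi_*(x)=\int_{S^{d-1}}g_e(e\cdot x)\,de,\qquad g_e(t)=\frac1{2(2\pi)^d}\int_{-R_+}^{R_+}\hat\varphi(re)|r|^{d-1}e^{irt}dr .$$
The functions $g_e$ are real, and Plancherel's theorem gives $\int\|g_e'\|_{L^2(\mathbb R)}^2de\le CR_+^{d+1}$. Hence, on $\Omega$,
$$\varphi_*(x)=a_0+\int_{S^{d-1}\times[-\sqrt d,\sqrt d]}\mathbf 1\{e\cdot x>b\}\,g_e'(b)\,de\,db .$$
By Cauchy–Schwarz, the signed measure $g_e'(b)\,de\,db$ has total variation at most $V=CR_+^{(d+1)/2}$.

Partition this $d$-dimensional parameter space into $O(M)$ cells of diameter $O(M^{-1/d})$. Refine the partition so that the measure has one sign and absolute mass at most $V/M$ on each cell. There are still $O(M)$ cells.

In each cell, independently sample one half-space from the normalized absolute measure, and give it the signed mass of the cell as its readout weight. The resulting threshold network is an unbiased estimate of $\varphi_*$. Two half-spaces from one cell differ on a set of $\mu$-measure $O(M^{-1/d})$. The expected squared error is therefore at most
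$$CV^2M^{-1-1/d}\le C(R_+^d/M)^{(d+1)/d}.$$
This tends to zero for $M=\lceil e^{(d\lambda+\epsilon/2)D}\rceil$ and $d\eta<\epsilon/2$. Some sample attains the bound, and its readout norm is at most $V$.

For small $\eta$ and large $D$, $V$ is below both $e^{((d+1)\lambda/2+\epsilon)D}$ and $e^{AD}$. The first of these bounds proves the upper bound in (d). Finally, as $K\to\infty$, the step function is the pointwise almost everywhere limit of the bounded functions $(Kt)_+-(Kt-1)_+$ and $(1+\tanh Kt)/2$. Substituting the first proves the upper bound in (b), and substituting the second proves it in (c). This completes the proof of Theorem 1. $\square$
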